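# The Exact Convergence Rate for a $K$-Functional in Learning Theory with Rough Kernel Coefficients

Claude

*Autonomous unpublished manuscript*

We study the $K$-functional of learning theory in $L^p(S^q)$, $1\le p\le\infty$, for Mercer kernels whose Legendre coefficients decay like $l^{-\beta}$ and have Mikhlin regularity of any order $s\ge0$. Apart from logarithms at borderline parameters, we determine its worst-case order in both the mesh norm of the centers and the regularization parameter. For $p\ne2$, the full approximation order holds for all such kernels if and only if $s>q|1/p-1/2|$. Below this threshold we find the sharp reduced orders, which follow different laws for $p<2$ and $p>2$.

## 1. Introduction

Kernel methods in learning theory fit data by minimizing an empirical risk plus a penalty $\lambda\|g\|_K^2$. Here $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space $\mathscr H_K$ of a Mercer kernel $K$, and an unpenalized constant, the offset, is often allowed. The regularization error of such a scheme is bounded by a $K$-functional (see [1–3]).

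For a finite subset $\Lambda$ of the unit sphere $S^q\subset\mathbb R^{q+1}$, let $\mathscr H_K^\Lambda=\operatorname{span}\{K(\cdot,\xi):\xi\in\Lambda\}$ and
$$
\mathcal K(f,\lambda)_\Lambda=\inf_{g\in\mathscr H_K^\Lambda}\big(\|f-g\|_p+\lambda\|g\|_K^2\big),\qquad
\overline{\mathcal K}(f,\lambda)_\Lambda=\inf_{c\in\mathbb R}\mathcal K(f-c,\lambda)_\Lambda .\tag{1.1}
$$

Sheng and Xiang [1, Theorem 2.1] considered zonal kernels with coefficients $a_l\sim(l+1)^{-\beta}$. They imposed difference conditions of an integer order greater than $q$ on $(l+1)^\beta a_l$ and on its reciprocal. For $f$ of smoothness $\gamma$, with $\beta>\gamma+3q-1$, and for suitable sets $\Lambda$ of mesh norm about $2^{-m}$, they stated that some $c\in\mathbb R$ and $g\in\mathscr H_K^\Lambda$ satisfy
$$
\|f-c-g\|_p=O(2^{-m\gamma}),\qquad \|g\|_K^2=O(2^{2m(2q-1)}).\tag{1.2}
$$

The difference conditions come from Mhaskar [5], who used them to obtain the order $h^\gamma$, $\gamma\le\beta$, in the mesh norm $h$. Other $L^p$ results make structural assumptions. They treat perturbations $G_\beta+G_\beta*\psi$ of a Green's function with $\psi\in L^1$ [6], polyharmonic kernels [7], or Matérn and surface spline kernels [8]. If one only assumes $a_l\sim(l+1)^{-\beta}$, there is a sharp theory in $L^2$ [9, 10]. In $L^p$, Schaback's doubling argument then gives the order $h^{\beta-q(1/2-1/p)_+}$ for smooth targets (see [11] and [12, Corollary 5]).

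These works do not tell how much regularity of the coefficients is needed for the full order, or what the true order is without it. The present paper answers both questions. It also replaces the norm bound in (1.2) by the sharp one.

Several tools are borrowed. The approximant is that of [4, 5]. Coefficient stability by diagonal dominance is from [6], and is used for $L^2$ lower bounds in [13]. Splitting a multiplier by finite propagation speed goes back to [14]. The index $q|1/p-1/2|$ is familiar from the Hörmander multiplier theorem. Our extremal kernels are modelled on the oscillating multipliers of Hirschman and Wainger (see [15]) and on the randomized ones of [15, 16]. The dependence on $\lambda$ is of the interpolation type studied in [3]. The main new steps are the joint estimate in Lemma 3.4 and the lower bounds in Theorem 2.3(iii), (iv).

Section 2 states the results, Section 3 contains the lemmas, and Section 4 completes the proofs. We write $A=O(B)$ or $A\lesssim B$ if $A\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. Constants never depend on $f$, $\Lambda$, $h$, $\varepsilon$, $\lambda$ or on frequency parameters.

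## 2. Notations and Results

### 2.1. Notations

Let $q\ge1$ and $\nu=(q-1)/2$. We use the normalized surface measure and the geodesic distance $d$ on $S^q$, and $p'$ is the exponent conjugate to $p$. The projection $Y_l$ onto the spherical harmonics of degree $l$ has the kernel $Z_l(x,y)=d_lp_l(x\cdot y)$. Here $d_l\sim(l+1)^{q-1}$, and $p_l$ is the generalized Legendre polynomial with $p_l(1)=1$. The space of spherical polynomials of degree at most $n$ is $\Pi_n$. We put
$$
[G]=\sum_{l\ge0}G(l)Y_l,\qquad \|f\|_{p,\gamma}=\big\|[(l+1)^\gamma]f\big\|_p .
$$

The mesh norm of $\Lambda$ is $\max_x d(x,\Lambda)$. We call $\Lambda$ *$h$-separated* if its points are at mutual distance at least $h$. We call it *$h$-uniform* if, in addition, its mesh norm is at most $2h$.

For $\beta>q$ and real $s\ge0$, let $\mathcal M(\beta,s)$ be the class of kernels
$$
K=\sum_{l\ge0}a_lZ_l,\qquad a_l=(l+1)^{-\beta}b(l),
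$$
where the function $b$ on $[0,\infty)$ satisfies, for some $B$,
$$
B^{-1}\le b\le B,\qquad \sup_{t\ge1}\|b(t\,\cdot)\|_{C^s[1,2]}\le B.\tag{2.1}
$$
For noninteger $s$, $C^s$ is the Hölder space. The function $1/b$ also satisfies (2.1), with another constant.

For $s=0$ the condition only says that $a_l\sim(l+1)^{-\beta}$. For integer $s$ it says in addition that the differences of $(l+1)^\beta a_l$ of each order $k\le s$ are $O((l+1)^{-k})$; to construct $b$, glue local interpolating polynomials by a smooth partition of unity. Thus the kernels of [1] lie in $\mathcal M(\beta,s)$ with $s>q$.

Let $T=[a_l]$. Then $\|g\|_K^2=\sum a_l^{-1}\|Y_lg\|_2^2$, and $\mathscr H_K^\Lambda$ consists of the functions $T\mu$ with $\mu=\sum_{\xi\in\Lambda}c_\xi\delta_\xi$.

### 2.2. Main Results

Fix $1\le p\le\infty$, $\beta>q$, $s\ge0$ and $\gamma>0$. Set
$$
\delta=q\Big|\frac1p-\frac12\Big|,\qquad \sigma=(\delta-s)_+,\qquad \kappa=\frac\beta2+q\Big(\frac1p-\frac12\Big)_+ .
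$$
Let $(\sigma_1,\sigma_2)=(\sigma,0)$ if $p\le2$, and $(\sigma_1,\sigma_2)=(0,\sigma)$ if $p>2$. Define
$$
\alpha=(\beta-\sigma_2)\min\Big\{1,\frac{\gamma}{\beta+\sigma_1}\Big\},\qquad
\vartheta=\frac{\gamma}{\gamma+2(\kappa-\gamma)_+}.\tag{2.2}
$$
The parameters are called *borderline* if $s=\delta>0$, or $\gamma=\beta+\sigma_1$, or $(p,\gamma)=(1,\kappa)$.

**Theorem 2.1.** *Let $K\in\mathcal M(\beta,s)$, let $\Lambda$ be any finite set of mesh norm at most $h\le1$, and let $h^\alpha\le\varepsilon\le1$. If the parameters are not borderline, there is a linear map $f\mapsto g\in\mathscr H_K^\Lambda$ such that, for $\|f\|_{p,\gamma}\le1$,*
$$
\|f-g\|_p=O(\varepsilon),\qquad \|g\|_K^2=O\big(\varepsilon^{-2(\kappa-\gamma)_+/\gamma}\big).\tag{2.3}
$$
*For borderline parameters the same holds with an extra factor $\log^3(2/h)$. The constants depend only on $q,p,\beta,s,\gamma,B$.*

**Corollary 2.2.** *Under the same assumptions, for parameters that are not borderline and $0<\lambda\le1$,*
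$$
\overline{\mathcal K}(f,\lambda)_\Lambda\le\mathcal K(f,\lambda)_\Lambda=O(h^\alpha+\lambda^\vartheta).\tag{2.4}
$$

For the converse we use the quantity
$$
\mathcal E(\Lambda,\lambda)=\sup_{\|f\|_{p,\gamma}\le1}\overline{\mathcal K}(f,\lambda)_\Lambda ,
$$
which is nondecreasing in $\lambda\ge0$.

**Theorem 2.3.** *The following hold for $0<\lambda\le1$ and all sufficiently small $h$.*

(i) *For every $K\in\mathcal M(\beta,s)$ and every $\Lambda$, one has $\mathcal E(\Lambda,\lambda)\gtrsim\lambda^\vartheta$.*

(ii) *If $s>\delta$ or $p=2$, then $\mathcal E(\Lambda,0)\gtrsim h^\alpha$ for every $K\in\mathcal M(\beta,s)$ and every $h$-separated $\Lambda$.*

(iii) *If $s<\delta$, there is a kernel in $\mathcal M(\beta,s)$, depending only on $q,\beta,s$, such that $\mathcal E(\Lambda,0)\gtrsim h^\alpha$ for some $h$-uniform $\Lambda$. For $p<2$ this holds for every $h$-separated $\Lambda$. For $p>2$ there is one $C^\infty$ function whose $L^p$ distance from $\mathbb R+\mathscr H_K^\Lambda$ is $\gtrsim h^{\beta-\sigma}$ for suitable $h$-uniform sets $\Lambda$.*

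(iv) *If $s=\delta>0$, there is a kernel in $\mathcal M(\beta,s)$ such that $\mathcal E(\Lambda,0)\gtrsim h^\gamma(\log(1/h))^{\gamma\delta/(q\beta)}$ for every $h$-separated $\Lambda$.*

Hence (2.4) is the exact worst-case order, and the offset does not improve it. For $p\ne2$ and $\gamma<\beta$, the order $h^\gamma$ holds throughout $\mathcal M(\beta,s)$ if and only if $s>\delta$. In particular, $s>q/2$ suffices for all $p$. The case $s=0$ shows that the loss in the doubling estimate is real, even for best approximation of a $C^\infty$ function. We do not determine the exact logarithmic factors at borderline parameters. For $\gamma=\beta$, none is needed under the stronger hypotheses of [5].

*Remark 2.4.* In the setting of [1], Theorem 2.1 gives the error $O(2^{-m\gamma})$ with $\|g\|_K^2=O(2^{2m(\kappa-\gamma)_+})$, up to a logarithm if $(p,\gamma)=(1,\kappa)$. This improves (1.2) when $\kappa-\gamma<2q-1$. When $\kappa-\gamma>2q-1$, the estimate (1.2) is false in general, as we show in Section 4.

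## 3. Some Lemmas

The letters $n,N,J$ denote numbers in $\{1,2,4,\dots\}$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,3/2]$ and $\chi=0$ on $[2,\infty)$. Put
$$
V_n=[\chi(l/n)],\qquad D_1=V_1,\qquad D_n=V_n-V_{n/2}\quad(n\ge2).
$$
For $n\ge2$ the symbol of $D_n$ is nonnegative, vanishes outside $(3n/4,2n)$, and equals $1$ on $[n,3n/2]$. Also $V_{2n}D_n=D_n$. Operators and their kernels are denoted by the same letter.

The first two lemmas are known results on localization and positive quadrature.

**Lemma 3.1** (see [17, 18]). *Let $G\in C^\infty[0,\infty)$ be constant on $[0,1/4]$ and zero on $[4,\infty)$. For every $k$, the kernel of $[G(l/n)]$ is $O(n^q(1+nd(x,y))^{-k})$. The constant depends only on $q$, $k$ and bounds for finitely many derivatives of $G$.*

We use the following standard consequences freely. The $V_n$ are uniformly bounded on $L^p$, and $\|V_n(\cdot,y)\|_p\lesssim n^{q/p'}$. For real $t$,
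$$
\|[(l+1)^t]D_nf\|_p\sim n^t\|D_nf\|_p,\qquad \|D_nf\|_p+\|f-V_nf\|_p\lesssim n^{-\gamma}\|f\|_{p,\gamma}.\tag{3.1}
$$
For $P\in\Pi_n$ one has the Bernstein inequality $\|P\|_{p,\gamma}\lesssim n^\gamma\|P\|_p$ and the Nikolskii inequality $\|P\|_r\lesssim n^{q(1/p-1/r)_+}\|P\|_p$.

**Lemma 3.2** (see [17, 18]). *There is $c_q>0$ with the following property. If $\Lambda$ has mesh norm at most $c_q/N$, then it carries a positive measure $\tau$ which integrates $\Pi_{3N}$ exactly and gives mass $O(N^{-q})$ to each cap of radius $1/N$.*

Here the cited quadrature formula is applied to a maximal $c_q/N$-separated subset of $\Lambda$. Summing over caps gives, for $k>q$ and $m\ge1$,
$$
\int m^q(1+md(x,\xi))^{-k}\,d\tau(\xi)\lesssim\max\{1,(m/N)^q\}.\tag{3.2}
$$
We write $Qu$ for the measure $u\,d\tau$.

An operator $M$ on $L^2$ has *radius $r$* if $MF$ is always supported within distance $r$ of the support of $F$. Every operator has radius $4$.

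**Lemma 3.3.** *Let $K\in\mathcal M(\beta,s)$ and $J\ge2N$. There are decompositions*
$$
n^{-\beta}T^{-1}D_n=\sum_{1/n\le r\le4}M'_r,\qquad J^\beta TD_J=\sum_{1/N\le\rho\le4}M_\rho ,
$$
*where $r,\rho$ run over integer powers of $2$. The terms are self-adjoint multipliers of radius $r$ and $\rho$, respectively, and*
$$
\|M'_r\|_{2\to2}\lesssim(nr)^{-s},\qquad\|M_\rho\|_{2\to2}\lesssim(N\rho)^{-s}.
$$
*If $s=0$, only $r=\rho=4$ occur.*

*Proof.* The case $s=0$ is trivial, so let $s>0$. By (2.1), $J^\beta TD_J=[G]$, where $G$ is supported in $[3J/4,2J]$ and $\|G(J\,\cdot)\|_{C^s(\mathbb R)}\lesssim1$. Put $G_1(t)=G(|t|-\nu)$.

Choose an even real Schwartz function $k$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Let $k_\rho(t)=\rho k(\rho t)$. By Taylor's formula,
$$
\|G_1-G_1*k_\rho\|_\infty\lesssim(J\rho)^{-s}\le(N\rho)^{-s}.
$$
The operator $[\cos t(l+\nu)]=\cos(t\sqrt{\nu^2-\Delta})$ has radius $|t|$ by finite propagation speed [14]. By Fourier inversion, $H_\rho=[(G_1*k_\rho)(l+\nu)]$ therefore has radius $\rho$. Take $M_{1/N}=H_{1/N}$, $M_\rho=H_\rho-H_{\rho/2}$ for $1/N<\rho\le2$, and $M_4=[G]-H_2$.

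The same argument with $1/b$ gives $M'_r$ for $n\ge2$. For $n=1$ we use the single term $r=4$. □

The next lemma is the key to the upper bound. Separate estimates for $T$ and $T^{-1}$ would lose both $n^\sigma$ and $N^\sigma$, whereas the composition loses only one of these factors. Define
$$
A_n=n^{-\beta}\|T^{-1}D_n\|_{p\to p}\sim\|[1/b]D_n\|_{p\to p}.
$$
This number is the same for $p$ and $p'$. Testing on a harmonic of degree $n$ shows that $A_n\gtrsim1$.

**Lemma 3.4.** *Let $K\in\mathcal M(\beta,s)$ and $2n\le N\le J/2$. Then*
$$
\|D_JTQT^{-1}D_n\|_{p\to p}\lesssim (n/J)^\beta(J/N)^q\,n^{\sigma_1}N^{\sigma_2},\tag{3.3}
$$
*with an extra factor $\log^2N$ if $s=\delta>0$. Moreover,*
$$
\|V_{2J}Qu\|_2\lesssim(J/N)^{q/2}\|u\|_2,\qquad u\in\Pi_N.\tag{3.4}
$$
*If $s>\delta$ or $p=2$, then $\sup_nA_n<\infty$.*

*Proof.* For $y\in S^q$ and $0<t\le4$, put $\omega(x)=(1+d(x,y)/t)^q$ and $\|F\|_*=\|\omega F\|_2$. We need three facts.

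(a) By the Cauchy inequality, $\|F\|_1\lesssim t^{q/2}\|F\|_*$. By Lemma 3.1, $\|V_{2m}(\cdot,y)\|_*\lesssim m^{q/2}$ if $t\ge1/m$.

(b) If $M$ has radius at most $t$, then $\|MF\|_*\lesssim\|M\|_{2\to2}\|F\|_*$. Indeed, on the ring $jt\le d(x,y)<(j+1)t$, the function $MF$ depends only on the values of $F$ on the rings $j-2,\dots,j+2$. On these rings $\omega\sim(1+j)^q$.

(c) If $m\le N$ and $t\ge1/m$, then $R_m=V_{2J}QV_{2m}$ and its adjoint have norm $O((J/N)^{q/2})$ with respect to $\|\cdot\|_*$. To see this, note that
$$
R_m(x,z)=\int V_{2J}(x,\xi)V_{2m}(\xi,z)\,d\tau(\xi),\qquad
\Big(\frac{\omega(x)}{\omega(z)}\Big)^{\pm1}\le(1+Jd(x,\xi))^q(1+md(\xi,z))^q .
$$
By Lemma 3.1 and (3.2), the absolute value of the weighted kernel has integral $O(1)$ in $x$ and $O((J/N)^q)$ in $z$. Schur's test gives (c). Taking $t=4$ gives the unweighted bound, and hence (3.4).

By Lemma 3.3,
$$
D_JTQT^{-1}D_n=(n/J)^\beta\sum_{r,\rho}U_{r,\rho},\qquad U_{r,\rho}=V_{2J}M_\rho R_nM'_rV_{2n}.
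$$
Put $t=\max(r,\rho)$ and $\Theta=(J/N)^q(nr)^{-s}(N\rho)^{-s}$. Then $\|U_{r,\rho}\|_{2\to2}\lesssim\Theta$. Apply (a)–(c) to $M_\rho R_nM'_rV_{2n}(\cdot,y)$ and, for the adjoint, to $M'_rR_n^*M_\rho V_{2J}(\cdot,y)$. Taking the supremum over $y$, we get
$$
\|U_{r,\rho}\|_{1\to1}\lesssim\Theta(nt)^{q/2},\qquad \|U_{r,\rho}\|_{\infty\to\infty}\lesssim\Theta(Nt)^{q/2}.
$$

Since $V_{2N}V_{2n}=V_{2n}$, we also have $U_{r,\rho}=(V_{2J}M_\rho R_N)(V_{2n}M'_rV_{2n})$. The same argument, with $\rho$ and $r$ in place of $t$, gives
$$
\|V_{2J}M_\rho R_N\|_{\infty\to\infty}\lesssim(J/N)^q(N\rho)^{q/2-s},\qquad
\|V_{2n}M'_rV_{2n}\|_{\infty\to\infty}\lesssim(nr)^{q/2-s}.\tag{3.5}
$$
The Riesz–Thorin theorem now yields $\|U_{r,\rho}\|_{p\to p}\lesssim(J/N)^qu_{r,\rho}$, where
$$
u_{r,\rho}=(nr)^{-s}(N\rho)^{-s}\times
\begin{cases}(nt)^\delta,&p\le2,\\ \min\{Nt,\;nr\cdot N\rho\}^\delta,&p>2.\end{cases}
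$$

It remains to sum these numbers.

- If $s=0$, there is one term, and it is $O(n^{\sigma_1}N^{\sigma_2})$.
- In all cases $u_{r,\rho}\le(nr\cdot N\rho)^{\delta-s}$. So the sum is $O(1)$ for $s>\delta$ and $O(\log^2N)$ for $s=\delta$.
- Let $0<s<\delta$ and $p<2$. Then $u_{r,\rho}=(nr)^\sigma(N\rho)^{-s}$ for $\rho\le r$, and $u_{r,\rho}\le(n\rho)^\sigma(nr)^{-s}$ for $\rho>r$. The sum is $O(n^\sigma)$.
- Let $0<s<\delta$ and $p>2$. The terms with $\rho\le1/n$ are at most $(nr)^\sigma(N\rho)^\sigma$, and their sum is $O(n^\sigma(N/n)^\sigma)=O(N^\sigma)$. The other terms are at most $(Nt)^\sigma(n\min(r,\rho))^{-s}$, with $\min(r,\rho)\ge1/n$. Their sum is also $O(N^\sigma)$.

This proves (3.3). Finally, (3.5), duality and interpolation give $A_n\lesssim\sum_r(nr)^{\delta-s}$, which is bounded for $s>\delta$. For $p=2$ the bound on $A_n$ is obvious. □

We turn to the tools for the lower bounds. For $\mu=\sum_{\xi\in\Lambda}c_\xi\delta_\xi$ on an $h$-separated set, put $|\mu|_p=h^{-q/p'}\|c\|_{\ell^p}$. Since $\#\Lambda\lesssim h^{-q}$, we have $\|c\|_{\ell^1}\lesssim|\mu|_p$.

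**Lemma 3.5.** *There is $C_0\ge\pi$, depending only on $q$, such that the following holds. If $\Lambda$ is $h$-separated, $h\le1$ and $C_0\le Nh\le16C_0$, then*
$$
\|D_n\mu\|_p\lesssim|\mu|_p\lesssim\|D_N\mu\|_p,\qquad n\le4N.\tag{3.6}
$$
*If also $A_N\lesssim1$, then*
$$
\mathcal E(\Lambda,0)\gtrsim n^{-\gamma}\min\{1,A_n(n/N)^\beta\},\qquad 2\le n\le N/8.\tag{3.7}
$$

*Proof.* By Lemma 3.1, $\|D_n(\cdot,\xi)\|_1\lesssim1$ and $\sum_\xi|D_n(x,\xi)|\lesssim h^{-q}$. Interpolation gives the first inequality in (3.6).

The symmetric matrix $(D_N(\xi,\xi'))$ has constant diagonal $\sim N^q$. Its absolute off-diagonal row sums are $O(N^q(Nh)^{-q-1})$. For large $C_0$, its inverse therefore has norm $O(N^{-q})$ on $\ell^p$. From $D_N\mu=V_{2N}D_N\mu$ and Lemma 3.1, we also get $\|(D_N\mu)|_\Lambda\|_{\ell^p}\lesssim N^{q/p}\|D_N\mu\|_p$. These two bounds give the second inequality.

For (3.7), choose $f_0$ with $\|f_0\|_p=1$ and $\|T^{-1}D_nf_0\|_p\ge n^\beta A_n/2$. Put $f=V_{2n}f_0$, so that $\|f\|_{p,\gamma}\lesssim n^\gamma$ and $D_Nf=0$. Let $g=c+T\mu$ and $E=\|f-g\|_p$. Since $D_N\mu=T^{-1}D_N(g-f)$, (3.6) gives $\|D_n\mu\|_p\lesssim N^\beta E$. The identity $T^{-1}D_nf=T^{-1}D_n(f-g)+D_n\mu$ then gives
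$$
n^\beta A_n\lesssim(n^\beta A_n+N^\beta)E,
$$
and (3.7) follows. □

The last two lemmas construct the extremal kernels. In both, $b(l)=1$ for every integer $l$ outside the intervals $[n,3n/2]$, $n=16^j$, with $j$ large. Consequently,
$$
A_N\lesssim1\quad\text{for }N=4\cdot16^j.\tag{3.8}
$$

Fix a pole $e$ and write $\theta=d(x,e)$. Let $\eta\not\equiv0$ be smooth, supported in $(\pi/4,3\pi/4)$, and symmetric about $\pi/2$. Put $\Phi(\theta)=\theta+\theta^2/20$ and
$$
w_n=\eta(\theta)\cos(n\Phi(\theta))=\sum_l\widehat w_n(l)Z_l(\cdot,e),\qquad
W_n=\sum_{n\le l\le3n/2}\widehat w_n(l)Z_l(\cdot,e).
$$
Fix also a smooth function $0\le\varphi\le1$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. We shall use the asymptotic formula [19, Theorem 8.21.13]
$$
p_l(\cos\theta)=\zeta_l(\sin\theta)^{-\nu}\Big\{\cos\Big((l+\nu)\theta-\frac{\nu\pi}2\Big)+O\Big(\frac1{l\sin\theta}\Big)\Big\},\qquad \zeta_l\sim l^{-\nu},\tag{3.9}
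$$
valid for $1/l\le\theta\le\pi-1/l$.

**Lemma 3.6.** *For large $n$ and every $k$, one has $\|W_n\|_2\sim1$ and $\|w_n-W_n\|_\infty=O(n^{-k})$. For a small constant $c_0>0$, the values*
$$
b(l)=1+c_0n^{q/2-s}\widehat w_n(l),\qquad n\le l\le3n/2,\quad n=16^j,\tag{3.10}
$$
*define a kernel in $\mathcal M(\beta,s)$. If $s<\delta$, this kernel satisfies $A_n\gtrsim n^\sigma$ for $n=16^j$.*

*Proof.* We have
$$
\widehat w_n(l)=C\int\eta(\theta)\cos(n\Phi(\theta))\,p_l(\cos\theta)\sin^{q-1}\theta\,d\theta .
$$
On the support of $\eta$, $1.07<\Phi'<1.24$ and $\Phi''=1/10$.

If $l<n$, expand $p_l(\cos\theta)$ in exponentials of frequency at most $l$. The coefficients are bounded by $1$, and repeated integration by parts gives $\widehat w_n(l)=O(n^{-k})$.

Integration by parts also shows that the coefficient of $\cos m\theta$ in the cosine series of $w_n$ is $O(m^{-k})$ for $m>3n/2$. For $m<l$, the function $\cos m\theta$ belongs to $\Pi_m$ and is orthogonal to $Z_l(\cdot,e)$. Hence $\widehat w_n(l)=O(l^{1-k})$ for $l>3n/2$. Since $k$ is arbitrary and $\|w_n\|_2\sim1$, the first assertions follow.

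For $n\le l\le3n/2$, (3.9) and van der Corput's second derivative test give
$$
|\widehat w_n(l)|\lesssim n^{-\nu-1/2}=n^{-q/2}.
$$
So $|b(l)-1|\le n^{-s}/2$ if $c_0$ is small. Extend $b$ by $b(t)=1+\sum_l(b(l)-1)\varphi(t-l)$. For $t\sim n$, the $k$th derivative of $b-1$ is $O(n^{k-s})$, which implies (2.1).

To estimate $A_n$ we may assume $p>2$. Let $F=[1/b]D_nW_n$. Then
$$
F(e)-W_n(e)=-c_0n^{q/2-s}\sum_{n\le l\le3n/2}\frac{d_l\,\widehat w_n(l)^2}{b(l)}.
$$
The sum is $\sim\|W_n\|_2^2\sim1$, and $W_n(e)\to0$. By the Nikolskii inequality, $\|F\|_p\gtrsim n^{q/2-s-q/p}=n^\sigma$, whereas $\|W_n\|_p\lesssim1$. □

**Lemma 3.7.** *If $s=\delta>0$, there is a kernel in $\mathcal M(\beta,s)$ which satisfies (3.8) and has $A_n\gtrsim(\log n)^{\delta/q}$ for $n=16^j$.*

*Proof.* We may assume $p<2$. For large $j$, divide $[n,3n/2]$ into $2j$ equal parts. In the $i$th part choose $\sim n/(j2^i)$ nonoverlapping intervals $I$ of length $|I|=2^i\le\sqrt n$, with integer midpoints $t_I$. Put $\varphi_I(t)=\varphi((t-t_I)/|I|)$ and, on $[n,3n/2]$,
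$$
\frac1b=1+\frac12\sum_I\epsilon_I(|I|/n)^s\varphi_I,\qquad\epsilon_I=\pm1 .
$$
The summands have disjoint supports, and their $C^s$ norms are uniformly bounded after rescaling by $n$. Hence (2.1) holds for any choice of signs.

Let $k_I=\sum_l\varphi_I(l)Z_l(\cdot,e)$ and $\Omega_i=\{2^{-i-4}<\theta\le2^{-i-3}\}$, where $|I|=2^i$. On a fixed proportion of $\Omega_i$ we have $\cos((t_I+\nu)\theta-\nu\pi/2)\ge1/2$. Moreover, $|l-t_I|\theta\le1/16$ for $l\in I$. By (3.9), $k_I\gtrsim n^\nu2^{i(1+\nu)}$ on that part of $\Omega_i$, so
$$
\|k_I\|_{L^p(\Omega_i)}\gtrsim n^\nu2^{i(1+\nu-q/p)}.
$$

Put $F=\sum_I\epsilon_I(|I|/n)^sk_I$, with independent uniform random signs. Khintchine's inequality, Minkowski's inequality for $p\le2$, and $s=q/p-q/2$ give
$$
\mathbb E\|F\|_{L^p(\Omega_i)}^p\gtrsim\Big(\sum_{|I|=2^i}(2^i/n)^{2s}\|k_I\|^2_{L^p(\Omega_i)}\Big)^{p/2}\gtrsim\big(j^{-1/2}n^{q/p'}\big)^p .
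$$
Summing over the $2j$ disjoint sets $\Omega_i$, we find signs for which $\|F\|_p\gtrsim j^{\delta/q}n^{q/p'}$. Since $F=2[1/b-1]D_nV_{2n}(\cdot,e)$ and $\|V_{2n}(\cdot,e)\|_p\lesssim n^{q/p'}$, the lemma follows. □

## 4. Proof of the Main Results

*Proof of Theorem 2.1.* If $h$ is bounded below, take $g=0$. Otherwise choose $N\sim1/h$ as in Lemma 3.2. Let $n_0$ be the largest power of $2$ not exceeding $\min\{\varepsilon^{-1/\gamma},N/2\}$. Since $\alpha\le\gamma$, we have $n_0\sim\varepsilon^{-1/\gamma}\lesssim N^{\alpha/\gamma}$. Define
$$
P=V_{n_0}f,\qquad u=T^{-1}P\in\Pi_N,\qquad g=TQu\in\mathscr H_K^\Lambda .
$$
Exactness of $\tau$ gives $Y_l(Qu)=Y_lu$ for $l\le2N$. Thus $V_Ng=P$, and
$$
g-P=\sum_{J\ge2N}D_JTQu=\sum_{J\ge2N}\sum_{n\le n_0}D_JTQT^{-1}D_nf.\tag{4.1}
$$

For $n\ge4$ we have $D_nf=D_n(f-V_{n/4}f)$. So (3.1), (3.3) and $\beta>q$ yield
$$
\|f-g\|_p\lesssim n_0^{-\gamma}+N^{\sigma_2-\beta}\sum_{n\le n_0}n^{\beta+\sigma_1-\gamma}.\tag{4.2}
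$$
If $\gamma<\beta+\sigma_1$, then $n_0^{\beta+\sigma_1}\lesssim N^{\beta-\sigma_2}$, and the last term is $O(n_0^{-\gamma})$. If $\gamma>\beta+\sigma_1$, it is $O(h^\alpha)$. In both cases the error is $O(\varepsilon)$.

Next, $\|u\|_2\lesssim N^{\beta/2}\|P\|_K$. By (4.1) and (3.4),
$$
\|g-P\|_K\lesssim\sum_{J\ge2N}J^{-\beta/2}(J/N)^{q/2}\|u\|_2\lesssim\|P\|_K .
$$
By (3.1) and the Nikolskii inequality,
$$
\|P\|_K\lesssim\sum_{n\le n_0}n^{\beta/2}\|D_nf\|_2\lesssim\sum_{n\le n_0}n^{\kappa-\gamma}.\tag{4.3}
$$
This proves the norm bound for $\gamma\ne\kappa$. For $\gamma=\kappa$ and $p>1$, the Sobolev embedding gives instead $\|P\|_K\lesssim\|f\|_{2,\beta/2}\lesssim\|f\|_{p,\kappa}$.

For borderline parameters, (3.3) loses at most a factor $\log^2N$, and each of the sums in (4.2) and (4.3) loses at most $\log N$. □

*Proof of Corollary 2.2.* Take $\varepsilon=\max\{h^\alpha,\lambda^\vartheta\}$ in (2.3). By (2.2), $\lambda\varepsilon^{-2(\kappa-\gamma)_+/\gamma}\le\lambda^\vartheta$. □

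*Proof of Theorem 2.3.* (i) For large $n$ put
$$
(f_n,\psi_n)=\begin{cases}\big(n^{-\gamma}W_n,\;W_n\big),&p\ge2,\\ \big(n^{-\gamma-q/p'}D_n(\cdot,e),\;n^{-q/p}D_n(\cdot,e)\big),&p<2.\end{cases}
$$
Then $\psi_n$ has mean zero, and
$$
\|f_n\|_{p,\gamma}\lesssim1,\qquad\|\psi_n\|_{p'}\lesssim1,\qquad\langle f_n,\psi_n\rangle\sim n^{-\gamma},\qquad\langle T\psi_n,\psi_n\rangle\lesssim n^{-2\kappa}.
$$
Pairing with $\psi_n$ gives, for all $c\in\mathbb R$ and $g\in\mathscr H_K$,
$$
n^{-\gamma}\lesssim\|f_n-c-g\|_p+n^{-\kappa}\|g\|_K.\tag{4.4}
$$
Hence $\mathcal E(\Lambda,\lambda)\gtrsim\min\{n^{-\gamma},\lambda n^{2(\kappa-\gamma)}\}$. Take $n\sim\lambda^{-1/(2\kappa-\gamma)}$ if $\gamma<\kappa$, and a fixed $n$ otherwise.

In the remaining parts, choose $N=4\cdot16^j$ with $C_0\le Nh\le16C_0$. Then $A_N\lesssim1$, by Lemma 3.4 in (ii) and by (3.8) in (iii) and (iv).

(ii) Here $\alpha=\min\{\gamma,\beta\}$. Apply (3.7) with $n=N/8$ and with $n=2$.

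(iii) We use the kernel (3.10). First let $p<2$. In (3.7) take for $n$ a power of $16$ with $n\sim N^{\beta/(\beta+\sigma)}$. This gives $\mathcal E(\Lambda,0)\gtrsim h^{\gamma\beta/(\beta+\sigma)}$. Taking $n=2$ gives $\mathcal E(\Lambda,0)\gtrsim h^\beta$. The larger of these two bounds is $h^\alpha$.

Now let $p>2$. We place the centers where a high-frequency part of the kernel coincides with the target function. Put $J=4N$, which is a power of $16$. Let $m$ be an odd integer with $1\le m\le J^{1-\sigma/\beta}$, and set
$$
v=\eta(\theta)\cos m\theta,\qquad \Gamma=\{x:\ J\Phi(\theta)-m\theta\in2\pi\mathbb Z\}.
$$
For small $h$, the function $J\Phi(\theta)-m\theta$ has derivative at least $J/2$, and it vanishes at $0$. So every point of $S^q$ is within $4\pi/J\le h$ of $\Gamma$. A maximal $h$-separated subset $\Lambda$ of $\Gamma$ is therefore $h$-uniform, and
$$
w_J=v\quad\text{on }\Lambda.\tag{4.5}
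$$

The function $v$ has mean zero, since it is odd under $\theta\mapsto\pi-\theta$. From $\|\Delta^kv\|_\infty\lesssim m^{2k}$ and Lemma 3.1, we get $\|D_nv\|_\infty\lesssim\min\{1,(m/n)^{2k}\}$ for every $k$. It follows that
$$
\|v\|_{p,\gamma}\lesssim m^\gamma,\qquad \|v\|_{2,t}\lesssim m^t\quad(t\ge0),\qquad \|D_Nv\|_p+\|D_Jv\|_p\lesssim h^{\beta+1}.
$$
Direct differentiation gives $\|v\|_{2,1}\gtrsim m$. Since $t\mapsto\|v\|_{2,t}$ is log-convex, we obtain $\|v\|_{2,t}\sim m^t$ for each $t\ge0$. In particular,
$$
\langle v,T^{-1}v\rangle\sim m^\beta,\qquad\|T^{-1}v\|_2\sim m^\beta.\tag{4.6}
$$

Let $g=c+T\mu$, with $\mu$ supported on $\Lambda$. Put $E=\|v-g\|_p$ and $E'=E+h^{\beta+1}$. Then $\|D_Ng\|_p+\|D_Jg\|_p\lesssim E'$. We have
$$
D_N\mu=[(l+1)^\beta]D_Ng,\qquad [b]D_J\mu=[(l+1)^\beta]D_Jg .
$$
So (3.1) and (3.6) give
$$
|\mu|_p+\|D_J\mu\|_p+\|[b]D_J\mu\|_p\lesssim N^\beta E'.\tag{4.7}
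$$
By (3.10), the value of the polynomial $[b-1]D_J\mu$ at $e$ is $c_0J^{q/2-s}\int W_J\,d\mu$. The Nikolskii inequality and (4.7) therefore give
$$
\Big|\int W_J\,d\mu\Big|\lesssim N^{\beta+q/p-q/2+s}E'=N^{\beta-\sigma}E'.
$$
By Lemma 3.6 and the bound on $|\mu|_p$, the same estimate holds for $\int w_J\,d\mu$.

On the other hand, $T^{-1}v$ has mean zero, so (4.5) gives
$$
\int w_J\,d\mu=\int v\,d\mu=\langle g,T^{-1}v\rangle=\langle v,T^{-1}v\rangle+\langle g-v,T^{-1}v\rangle .
$$
Using (4.6), $\|g-v\|_2\le E$ and $m^\beta\lesssim N^{\beta-\sigma}$, we conclude that $m^\beta\lesssim N^{\beta-\sigma}E'$. For small $h$ the term $h^{\beta+1}$ in $E'$ is absorbed. Therefore
$$
E\gtrsim m^\beta h^{\beta-\sigma},\qquad \mathcal E(\Lambda,0)\gtrsim m^{\beta-\gamma}h^{\beta-\sigma}.
$$
The choice $m=1$ settles the case $\gamma\ge\beta$ and provides the fixed $C^\infty$ function. For $\gamma<\beta$, the choice $m\sim J^{1-\sigma/\beta}$ gives $h^{\gamma(\beta-\sigma)/\beta}=h^\alpha$.

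(iv) Use the kernel of Lemma 3.7. In (3.7) take for $n$ a power of $16$ with $n\sim N(\log N)^{-\delta/(q\beta)}$. □

*Proof of the last assertion of Remark 2.4.* Let $f=\sum_{j\ge j_0}j^{-2}f_{4^j}$, with $f_n$ as in (4.4) and $j_0$ large. Then $\|f\|_{p,\gamma}<\infty$, and the summands have disjoint spectra. As in (4.4), for $n=4^j$,
$$
n^{-\gamma}(\log n)^{-2}\lesssim\|f-c-g\|_p+n^{-\kappa}\|g\|_K .
$$
Suppose that $\|f-c-g\|_p=O(2^{-m\gamma})$, and take $n\sim2^mm^{-3/\gamma}$. We obtain $\|g\|_K\ge2^{m(\kappa-\gamma)-O(\log m)}$. This contradicts (1.2) when $\kappa-\gamma>2q-1$. □

## References

[1] B.-H. Sheng and D.-H. Xiang, "The convergence rate for a $K$-functional in learning theory," *Journal of Inequalities and Applications*, vol. 2010, Article ID 249507, 2010.

[2] F. Cucker and D.-X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*, Cambridge University Press, 2007.

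[3] S. Smale and D.-X. Zhou, "Estimating the approximation error in learning theory," *Analysis and Applications*, vol. 1, pp. 17–41, 2003.

[4] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, "Approximation properties of zonal function networks using scattered data on the sphere," *Advances in Computational Mathematics*, vol. 11, pp. 121–137, 1999.

[5] H. N. Mhaskar, "Weighted quadrature formulas and approximation by zonal function networks on the sphere," *Journal of Complexity*, vol. 22, pp. 348–370, 2006.

[6] H. N. Mhaskar, F. J. Narcowich, J. Prestin, and J. D. Ward, "$L^p$ Bernstein estimates and approximation by spherical basis functions," *Mathematics of Computation*, vol. 79, pp. 1647–1679, 2010.

[7] T. Hangelbroek, "Polyharmonic approximation on the sphere," arXiv:0811.4175.

[8] T. Hangelbroek, C. Rieger, and G. B. Wright, "Kernel approximation beyond the native space – with applications to approximation on manifolds," arXiv:2606.28564.

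[9] F. J. Narcowich, X. Sun, J. D. Ward, and H. Wendland, "Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions," *Foundations of Computational Mathematics*, vol. 7, pp. 369–390, 2007.

[10] T. Wenzel, "Sharp inverse statements for kernel approximation: superconvergence and saturation," arXiv:2601.01808.

[11] S. Hubbert and T. M. Morton, "$L_p$-error estimates for radial basis function interpolation on the sphere," *Journal of Approximation Theory*, vol. 129, pp. 58–77, 2004.

[12] T. Karvonen, G. Santin, and T. Wenzel, "General superconvergence for kernel-based approximation," arXiv:2505.11435.

[13] T. Mao and J. Xu, "Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere," arXiv:2510.04060.

[14] J. Cheeger, M. Gromov, and M. Taylor, "Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds," *Journal of Differential Geometry*, vol. 17, pp. 15–53, 1982.

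[15] L. Grafakos, D. He, P. Honzík, and H. Nguyen, "The Hörmander multiplier theorem I: the linear case," arXiv:1607.02620.

[16] L. Slavíková, "On the failure of the Hörmander multiplier theorem in a limiting case," arXiv:1805.09907.

[17] G. Brown and F. Dai, "Approximation of smooth functions on compact two-point homogeneous spaces," *Journal of Functional Analysis*, vol. 220, pp. 401–423, 2005.

[18] F. J. Narcowich, P. Petrushev, and J. D. Ward, "Localized tight frames on spheres," *SIAM Journal on Mathematical Analysis*, vol. 38, pp. 574–594, 2006.

[19] G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.
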